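# Limits of Monotone Line Search in Online Exponentiated Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The online exponentiated gradient (EG) algorithm trains structured predictors one example at a time, without ever making the dual objective worse. We ask how much a better line search or a better order of examples can gain, in the worst case, if this guarantee is kept. Let $n\ge3$ be the number of examples, and let $L$ be a sufficiently large bound on the regularized feature covariance of one example. For each $\varepsilon\le1/L$ we construct a log-linear problem on which every monotone run from the uniform distribution needs $\Omega(nL\log(1/\varepsilon))$ updates to reach relative error $\varepsilon$. This holds even if the order and learning rates are chosen with knowledge of the solution, and it is matched by random sampling with a constant rate. For $n\ge6$, a non-monotone run solves the same problem in $O(n\log L\log(1/\varepsilon))$ updates. We also give a log-linear problem on which no fixed cyclic order allows a monotone run to beat the rate $L/T$ during its first $\Omega(nL)$ passes, and we show that the $1/T$ rate for max-margin learning is optimal among monotone runs.

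## 1. Introduction

Conditional random fields and max-margin Markov networks can both be trained through a convex dual that has one probability distribution per training example. Globerson et al. (2007) minimize this dual with online EG updates, which visit the examples cyclically and change one distribution at a time. Unlike stochastic gradient descent, their algorithm is *monotone*: every update improves the objective, and the improvement can be checked cheaply.

Monotonicity also gives a way of choosing learning rates. In their experiments, Globerson et al. halve the rate until the objective goes down, and they suggest that a finer line search would do better. Collins et al. (2008) later obtained faster guarantees by choosing the examples at random. One might hope for much more from these two choices. For example, on a quadratic with two blocks, over-relaxation is monotone and replaces the condition number by its square root (Young, 1954).

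Here we show that with three or more examples no such improvement is possible in the worst case. Our bounds cover *all* monotone sequences of online EG updates from the uniform distribution, however the sequences are computed. They are stated in terms of a curvature bound $L$, defined in Sec. 3, which determines a safe constant learning rate. We prove three results.

- **Arbitrary orders.** For $L\ge48$ and $\varepsilon\le1/L$, a log-linear problem can require $\Theta(nL\log(1/\varepsilon))$ monotone updates to reach relative error $\varepsilon$. Monotonicity is the cause: if $n\ge6$ and uphill steps are allowed, the factor $L$ drops to $\log L$ on the same problem.
- **Cyclic orders.** For $L\ge12$ there is a single log-linear problem on which every fixed order, with every monotone line search, needs $\Omega(L\min\{n,1/\varepsilon\})$ passes for small $\varepsilon$. At accuracy of order $1/n$, this is within a logarithmic factor of the guarantee for the batch algorithm.
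- **Max-margin learning.** For $T\ge n$, no monotone run improves on the $1/T$ guarantee of random sampling by more than a constant factor. In a prescribed cyclic order, the same holds for the batch guarantee.

The proofs use problems on which an EG update moves mass along a matching in a tree. Monotonicity forces the new masses to be averages of the old ones, so little mass can cross any one edge. A binary tree has a narrow bottleneck at its root, yet it is as well conditioned as that bottleneck permits.

## 2. Dual Problems for Log-Linear and Max-Margin Models

We use the notation of Globerson et al. (2007). The data are examples $\{(x_i,y_i)\}_{i=1}^n$, a finite label set $\mathcal Y$, a feature map $\boldsymbol\phi$ and a regularization constant $C>0$. Let $\boldsymbol\psi_{i,y}=\boldsymbol\phi(x_i,y_i)-\boldsymbol\phi(x_i,y)$. A dual point $\boldsymbol\alpha\in\Delta^n$ consists of $n$ distributions $\boldsymbol\alpha_i$ over $\mathcal Y$, and $\mathbf w(\boldsymbol\alpha)=\sum_{i,y}\alpha_{i,y}\boldsymbol\psi_{i,y}$. Both dual problems minimize

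$$Q(\boldsymbol\alpha)=\sigma\sum_{i,y}\alpha_{i,y}\log\alpha_{i,y}+\mathbf b^T\boldsymbol\alpha+\frac1{2C}\|\mathbf w(\boldsymbol\alpha)\|^2$$

over $\Delta^n$. The log-linear dual, D-LL, has $\sigma=1$ and $\mathbf b=0$. The max-margin dual, D-MM, has $\sigma=0$, and $-b_{i,y}$ is the loss of label $y$ on example $i$ (Bartlett et al., 2004). Earlier analyses use the constant $|A|_\infty=\max_{i,y}\|\boldsymbol\psi_{i,y}\|^2/C$.

We write $D[\cdot\|\cdot]$ for the KL divergence, summed over examples when its arguments lie in $\Delta^n$. The starting point $\boldsymbol\alpha^0$ is always uniform, and $\boldsymbol\alpha^*$ is the minimizer of $Q$ with the smallest $D[\boldsymbol\alpha^*\|\boldsymbol\alpha^0]$. For iterates $\boldsymbol\alpha^t$ define

$$G_t=Q(\boldsymbol\alpha^t)-Q(\boldsymbol\alpha^*),\qquad D_t=D[\boldsymbol\alpha^*\|\boldsymbol\alpha^t].$$

The *relative error* is $G_t/G_0$.

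## 3. Monotone Exponentiated Gradient Algorithms

Figure 1 defines a *run* of online EG. A run is *monotone* if $Q(\boldsymbol\alpha^{t+1})\le Q(\boldsymbol\alpha^t)$ for all $t$. It is *cyclic* if its indices repeat a fixed permutation of $1,\dots,n$, and each repetition is then called a *pass*. The sequences $i_t$ and $\eta_t$ are arbitrary. Hence our bounds apply to every realization of a randomized, greedy or look-ahead rule.

> **Inputs:** Indices $i_0,i_1,\dots$ and learning rates $\eta_0,\eta_1,\dots\ge0$.
>
> **Initialization:** Let every $\boldsymbol\alpha^0_i$ be uniform.
>
> **Algorithm:** For $t=0,1,\dots$, with $i=i_t$:
> - Set $\alpha^{t+1}_{i,y}\propto\alpha^t_{i,y}\exp\big(-\eta_t\,\partial Q(\boldsymbol\alpha^t)/\partial\alpha_{i,y}\big)$.
> - Leave the other distributions unchanged.

*Figure 1.* A run of online EG with arbitrary order and learning rates.

In any run, $\boldsymbol\alpha_i^t$ stays in the exponential family $\mathcal E_i$ of distributions $q_y\propto\exp(\mathbf v\cdot\boldsymbol\psi_{i,y}+s\,b_{i,y})$, with parameters $\mathbf v$ and $s$. We say that a problem has *curvature at most $L$* if

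$$\frac1C\,\mathrm{Cov}_{y\sim q}(\boldsymbol\psi_{i,y})\preceq LI\qquad\text{for all $i$ and all }q\in\mathcal E_i .$$

One can always take $L=|A|_\infty$, and in structured problems much smaller values may be valid. The next lemma restates the guarantees of Collins et al. (2008) in terms of $L$. Their argument is recalled in App. A.

**Lemma 1** *Suppose the curvature is at most $L>0$. If the $i_t$ are independent and uniform, and $\eta_t=1/(\sigma+L)$, then the run is monotone and*

$$\text{D-LL: }\ \mathbb E\,G_t\le e^{-t/(n(1+L))}\big(G_0+(1+L)D_0\big),\qquad \text{D-MM: }\ \mathbb E\,G_t\le\frac{n\,(G_0+LD_0)}{n+t}.$$

*The batch algorithm, which updates all examples at once with rate $1/(\sigma+nL)$, satisfies after $T$ iterations*

$$\text{D-LL: }\ G_T\le e^{-T/(1+nL)}\big(G_0+(1+nL)D_0\big),\qquad \text{D-MM: }\ G_T\le\frac{nLD_0}{T}.$$

The factor $n$ in the batch learning rate is missing from Lemma 2 of Globerson et al. (2007), where Pinsker's inequality is applied to $n$ distributions at once. It is present in Collins et al. (2008).

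## 4. Lower Bounds

### 4.1. Projection Systems

We first reduce the question to linear algebra. A *projection system* consists of linearly independent unit vectors $\mathbf u_r$, divided into classes $R_1,\dots,R_n$, and a nonzero starting vector $\mathbf h^0=\sum_rz^0_r\mathbf u_r$. Vectors in the same class must be orthogonal. We write $\Gamma$ for the Gram matrix of all the $\mathbf u_r$, and $m$ for the size of the largest class.

A *step* with index $i$ and parameter $\omega\ge0$ is the map

$$\mathbf h\mapsto\mathbf h-\omega\sum_{r\in R_i}(\mathbf u_r\cdot\mathbf h)\,\mathbf u_r .$$

The step is *short* if $\omega\le2$. A sequence of steps produces vectors $\mathbf h^1,\mathbf h^2,\dots$.

**Lemma 2** *Consider a projection system with $\Gamma\succeq\gamma I$, where $\gamma>0$. There is a family of D-LL problems, indexed by small $\delta>0$, with $n$ examples, label set $\{0,1,2\}^m$ and curvature at most $3/\gamma$, for which the following hold with $\kappa=2/\gamma$.*

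1. *As $\delta\to0$, $G_0/D_0\to\kappa\|\mathbf h^0\|^2/\|\mathbf z^0\|^2$.*
2. *For any fixed finite sequence of steps $(i_t,\omega_t)$, the run with $\eta_t=\omega_t/\kappa$ has $G_t/G_0\to\|\mathbf h^t\|^2/\|\mathbf h^0\|^2$ as $\delta\to0$.*
3. *Fix $t_{\max}$ and $\xi>0$, and let $\delta$ be small enough. Then for every monotone run of $t\le t_{\max}$ updates, there are $t$ short steps with the same indices such that $G_t/G_0\ge\|\mathbf h^t\|^2/\|\mathbf h^0\|^2-\xi$.*

*If $\Gamma$ has no negative entries, then for any $L>0$ the same three statements hold with $\kappa=L$ for a family of D-MM problems. These have label set $\{0,1\}^m$, a Hamming loss with positive weights, and curvature at most $L$.*

The problems are constructed in Sec. 5, and the proof is completed in App. B. In the log-linear case the limit in part 1 is at least $\kappa\gamma=2$, so $D_0\le G_0$ for small $\delta$.

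### 4.2. Binary Trees

Let $N=2^p-1$ with $p\ge1$. By a *tree* we mean the complete binary tree on $N$ vertices, with one extra edge, the *stem*, above its root. We name each edge after its lower endpoint. Working downwards from the stem, whose color may be prescribed, we can color the edges with three colors so that edges sharing a vertex have different colors.

Let $\mathbf e_v$ be the coordinate vector of vertex $v$. For a non-root vertex $v$ with parent $v'$, put $\mathbf a_v=\mathbf e_v-\mathbf e_{v'}$. We use two facts.

First, a short step along $\mathbf a_v/\sqrt2$ replaces $h_v$ by $(1-\frac\omega2)h_v+\frac\omega2h_{v'}$, and symmetrically for $h_{v'}$. It preserves the sum of the two values, and both new values are convex combinations of the old ones.

Second,

$$\mathbf h=\zeta_{\rm root}\mathbf e_{\rm root}+\sum_{v\ne{\rm root}}\zeta_v\mathbf a_v\quad\Longrightarrow\quad\|\boldsymbol\zeta\|^2\le2N\|\mathbf h\|^2.\tag{1}$$

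Indeed, $\zeta_v$ is the sum of $\mathbf h$ over the subtree rooted at $v$. The subtrees at depth $j$ are disjoint and have at most $N2^{-j}$ vertices each. By Cauchy–Schwarz, depth $j$ contributes at most $N2^{-j}\|\mathbf h\|^2$ to $\|\boldsymbol\zeta\|^2$. Summing over $j$ gives Eq. 1.

### 4.3. A Lower Bound for Arbitrary Orders

A *chain* consists of disjoint trees $\mathcal T_1,\dots,\mathcal T_H$ with roots $o_1,\dots,o_H$. Each stem is coupled to the *average* of the preceding tree:

$$\mathbf a_{o_1}=\mathbf e_{o_1},\qquad \mathbf a_{o_k}=\mathbf e_{o_k}-\frac1{2N}\sum_{v\in\mathcal T_{k-1}}\mathbf e_v\quad(k\ge2).$$

The unit vectors are $\mathbf u_v=\mathbf a_v/\|\mathbf a_v\|$, where $1\le\|\mathbf a_v\|^2\le2$. The starting vector $\mathbf h^0$ equals $2^{-k}$ on $\mathcal T_k$, so $\|\mathbf h^0\|^2\le N/3$.

Two of the $\mathbf a_v$ are orthogonal unless they belong to adjacent edges of one tree or to consecutive stems. So both of the following divisions into classes are valid.

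- *Three classes.* Color the stems alternately with two colors, and extend to a proper three-coloring of each tree.
- *Six classes.* The odd stems form one class and the even stems another. Classify each remaining edge $v$ by the parity of the depth of $v$, and by whether $v$ is a left or a right child.

To bound $\Gamma$, let $\mathbf h=\sum_v\zeta_v\mathbf a_v$, and let $\mathbf h'$ be the same sum with each $\mathbf a_{o_k}$ replaced by $\mathbf e_{o_k}$. Then $\zeta_{o_k}$ is the sum of $\mathbf h'$ over $\mathcal T_k$, so

$$\|\mathbf h'-\mathbf h\|^2=\sum_{k\ge2}\frac{\zeta_{o_k}^2}{4N}\le\frac14\|\mathbf h'\|^2 .$$

Thus $\|\mathbf h'\|\le2\|\mathbf h\|$, and Eq. 1 gives $\|\boldsymbol\zeta\|^2\le8N\|\mathbf h\|^2$. It follows that $\Gamma\succeq I/(16N)$. There are as many vectors as vertices, so they form a basis and $\mathbf h^0$ lies in their span.

The next lemma rests on the fact that a disturbance needs on the order of $N$ short steps to advance by one tree.

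**Lemma 3** *Let $s\ge0$ and $H=\lfloor2+8s/N\rfloor$. With either division into classes, any $t\le s$ short steps on a chain leave*

$$\|\mathbf h^t\|^2\ge\frac3{64}\,e^{-10s/N}\,\|\mathbf h^0\|^2 .$$

**Proof:** Let $\bar h_k$ be the average of $\mathbf h$ on $\mathcal T_k$, with $\bar h_0=0$. Define

$$g_v=h_v-\tfrac12\bar h_{k-1}\quad(v\in\mathcal T_k),\qquad Z=\max_k\ 4^k\max_{v\in\mathcal T_k}|g_v| .$$

Initially $g_v=1/2$ on $\mathcal T_1$ and $g_v=0$ elsewhere, so $Z_0=2$. Note that $\mathbf a_{o_k}\cdot\mathbf h=g_{o_k}$.

Consider one short step. If stem $k$ is in the chosen class, the step subtracts $\beta_k\mathbf a_{o_k}$, where $\beta_k=\omega_kg_{o_k}$ and $\omega_k=\omega/\|\mathbf a_{o_k}\|^2\in[0,2]$. Put $\beta_k=0$ for all other $k$, including $k=H+1$. Then $|\beta_k|\le2\cdot4^{-k}Z$. Edges other than stems do not affect the averages, so $\bar h_k$ changes by

$$\Delta\bar h_k=-\frac{\beta_k}N+\frac{\beta_{k+1}}{2N},\qquad|\Delta\bar h_k|\le\frac94\cdot\frac{4^{-k}Z}N\qquad(k\ge1).\tag{2}$$

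The change in $\mathbf g$ on $\mathcal T_k$ has two components. The first acts on disjoint sets of vertices. It replaces the values at the ends of each chosen non-stem edge by convex combinations of them, and it multiplies $g_{o_k}$ by $1-\omega_k\in[-1,1]$ if the stem is chosen. This cannot increase $\max_{\mathcal T_k}|g_v|$.

The second component adds the same number to every $g_v$ in $\mathcal T_k$. Its magnitude is

$$\Big|\frac{\beta_{k+1}}{2N}-\frac12\Delta\bar h_{k-1}\Big|\le\Big(\frac14+\frac92\Big)\frac{4^{-k}Z}N\le\frac{5\cdot4^{-k}Z}N .$$

Hence $Z_t\le2(1+5/N)^t$. Summing Eq. 2 over the steps gives

$$|\bar h^t_k-2^{-k}|\le\frac9{2N}\,4^{-k}\sum_{j<t}\Big(1+\frac5N\Big)^j\le4^{-k}e^{5s/N}.$$

Let $k$ be the least integer with $2^k\ge2e^{5s/N}$. Then $2^k<4e^{5s/N}$, so $1\le k\le H$. The last display gives $\bar h_k^t\ge2^{-k-1}$, and therefore

$$\|\mathbf h^t\|^2\ge N(\bar h^t_k)^2\ge\frac N{64}\,e^{-10s/N}.$$

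The claim follows because $\|\mathbf h^0\|^2\le N/3$. □

Long steps remove the obstacle, as the following lemma shows. It is proved in App. C.

**Lemma 4** *Consider a chain with six classes, and a vector $\mathbf h$ that is constant on each tree. There is a sequence of $4p-2$ steps, all but at most two of them short, whose result is again constant on each tree and has squared norm at most $\frac{19}{20}\|\mathbf h\|^2$.*

We can now state the main result. All implied constants are absolute.

**Theorem 1** *Let $n\ge3$, $L\ge48$ and $0<\varepsilon\le1/L$. There is a D-LL problem with $n$ examples, curvature at most $L$, and labels of length $m=O(L\log(1/\varepsilon))$, with the following properties.*

*(a) Every monotone run needs $\Omega(nL\log(1/\varepsilon))$ updates to reach $G_t\le\varepsilon G_0$.*

*(b) Random sampling with the constant rate $1/(1+L)$ is monotone, and reaches $\mathbb E\,G_t\le\varepsilon G_0$ in $O(nL\log(1/\varepsilon))$ updates.*

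*(c) If $n\ge6$, some run, not required to be monotone, reaches $G_t\le\varepsilon G_0$ in $O(n\log L\,\log(1/\varepsilon))$ updates.*

**Proof:** Take the largest $N=2^p-1$ with $48N\le L$. Since $2N+1\le3N$, we have $N>L/144$. Set

$$s=\frac N{10}\log\frac1{45\varepsilon},\qquad H=\lfloor2+8s/N\rfloor .$$

Because $\varepsilon\le1/48$, we have $s=\Theta(L\log(1/\varepsilon))$.

If $n<6$, use one chain with three classes. Otherwise use $\lfloor n/6\rfloor$ disjoint chains, each with six classes of its own. Leftover classes are empty. In both cases the number $\nu$ of chains is at least $n/11$. Lemma 2 gives problems with curvature at most $48N\le L$ and $m\le NH\le2N+8s$.

In any $t\le\nu s/2$ short steps, at least half of the chains receive at most $s$ steps. Lemma 3 then gives

$$\frac{\|\mathbf h^t\|^2}{\|\mathbf h^0\|^2}\ge\frac12\cdot\frac3{64}\cdot45\varepsilon>1.05\,\varepsilon .$$

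Apply part 3 of Lemma 2 with $\xi=\varepsilon/20$. For small $\delta$, every monotone run has $G_t>\varepsilon G_0$ for all $t\le\nu s/2$. This proves (a).

For small $\delta$ we have $D_0\le G_0$, so Lemma 1 gives $\mathbb E\,G_t\le(L+2)e^{-t/(n(1+L))}G_0$. Since $L\le1/\varepsilon$, this proves (b).

For (c), apply Lemma 4 to each chain $\lceil20\log(2/\varepsilon)\rceil$ times. This takes $O(np\log(1/\varepsilon))$ steps and multiplies the squared norm by at most $\varepsilon/2$. Part 2 of Lemma 2 gives the required run for small $\delta$. One sufficiently small $\delta$ serves for all three parts. □

### 4.4. A Lower Bound for Cyclic Orders

A *star* consists of $n\ge3$ trees whose stems end at a common extra vertex $o$. We regard $o$ as the parent of every root, and define $\mathbf a_v=\mathbf e_v-\mathbf e_{v'}$ for every edge. Let $\mathbf u_v=(-1)^{{\rm depth}(v)}\mathbf a_v/\sqrt2$. The signs have no effect on the steps, and they make every entry of $\Gamma$ nonnegative. The $\mathbf u_v$ span the vectors whose entries sum to zero. Eq. 1, applied in each tree, gives $\Gamma\succeq I/(4N)$.

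Fix a proper coloring $\chi$ of one tree by $\{0,1,2\}$ in which the stem has color 0. Put edge $v$ of tree $i$ in class $i+\chi(v)$ modulo $n$. Each class is then a matching with $N$ edges, and the only stem in class $i$ is that of tree $i$.

For $J\subseteq\{1,\dots,n\}$, let $\mathbf 1_J$ be the indicator vector of the vertices of the trees in $J$. A *visit* to $J$ is a maximal stretch of consecutive steps whose indices lie in $J$.

**Lemma 5** *Let $J$ and $J'$ be disjoint sets of size $\ell\ge1$, and let $\mathbf h^0=\mathbf 1_J-\mathbf 1_{J'}$. Suppose a sequence of short steps makes at most $\ell N/2$ visits to $J$ and $J'$ in total. Then its result satisfies $\|\mathbf h^t\|^2\ge\|\mathbf h^0\|^2/4$.*

**Proof:** Short steps form convex combinations, so $|h_o|\le1$ at all times. A step with index outside $J$ preserves $\mathbf 1_J\cdot\mathbf h$. A step with index in $J$ preserves $\mathbf 1_J\cdot\mathbf h+h_o$. So a whole visit to $J$ changes $\mathbf 1_J\cdot\mathbf h$ by at most 2, however long it lasts. The same holds for $J'$. Therefore

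$$\mathbf h^0\cdot\mathbf h^t\ge2\ell N-\ell N=\tfrac12\|\mathbf h^0\|^2,$$

and Cauchy–Schwarz completes the proof. □

A cyclic order visits any segment of consecutive examples only once per pass. To handle all orders with a single problem, we use several copies of the star.

**Theorem 2** *Let $n\ge3$ and $L\ge12$. There is a D-LL problem with $n$ examples, curvature at most $L$, labels of length $m\le nL$ and $D_0\le G_0$, on which every monotone cyclic run, in every order, satisfies*

$$G_{nT}\ge\frac{L}{3000\,(L+T)}\,G_0\qquad\text{for all integers }1\le T\le\frac{nL}{500}.$$

**Proof:** Take the largest $N=2^p-1$ with $12N\le L$, so that $N>L/36$. Let $W$ be the space of vectors on the star that vanish at $o$, are constant on each tree, and sum to zero. It has dimension $n-1$. Form a system from $n-1$ disjoint copies of the star, with corresponding edges in the same class. As starting vectors of the copies, take an orthonormal basis of $W$.

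A sequence of steps applies the same linear map $B$ to every copy. Therefore

$$\frac{\|\mathbf h^t\|^2}{\|\mathbf h^0\|^2}=\frac{\|B|_W\|_F^2}{n-1},$$

and the Frobenius norm can be evaluated in *any* orthonormal basis of $W$.

Consider $T$ passes of short steps in some order, and let $\ell=\lceil4T/N\rceil$. Since $4T/N\le n/3\le\lfloor n/2\rfloor$, we have $2\ell\le n$. The order therefore contains $\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$ pairs $(J,J')$ of segments of length $\ell$, all disjoint. The vectors $\mathbf 1_J-\mathbf 1_{J'}$ are orthogonal members of $W$. Each pair receives at most $2T\le\ell N/2$ visits, so by Lemma 5 each vector keeps a quarter of its squared norm under $B$. The ratio above is thus at least $1/(16\ell)$.

Now apply Lemma 2 with $t_{\max}=n^2L$ and $\xi=1/(80n)$. The curvature is at most $12N\le L$, and $G_{nT}\ge G_0/(20\ell)$. The theorem follows from $\ell\le1+144T/L$. □

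For $\varepsilon\le1/6000$, relative error $\varepsilon$ thus requires $\Omega(L\min\{n,1/\varepsilon\})$ monotone cyclic passes. On the same problem, Lemma 1 shows that random sampling needs the equivalent of $O(L\log(L/\varepsilon))$ passes, and that the batch algorithm needs $O(nL\log(nL/\varepsilon))$ iterations.

### 4.5. A Lower Bound for Max-Margin Learning

For max-margin problems the size of the trees is not tied to $L$, so we can adapt it to the horizon.

**Theorem 3** *Let $T\ge n\ge3$ be integers and let $L>0$. There is a D-MM problem with $n$ examples, curvature at most $L$, labels of length $m\le25T/n$ and $0<G_0\le LD_0$, with the following property. Consider any monotone run consisting either of $T$ updates in an arbitrary order, or of $T$ passes in the order $1,\dots,n$. Its final error satisfies*

$$G_t\ge\frac{nLD_0}{625\,T}.$$

**Proof:** Take the smallest $N=2^p-1$ with $N\ge12T/n$. Then $N\le25T/n$. Use one star with $\mathbf h^0=\mathbf 1_J-\mathbf 1_{J'}$, where $J$ and $J'$ are the first and the last $\ell=\lfloor n/2\rfloor\ge n/3$ indices. Both kinds of run make at most $2T\le\ell N/2$ visits to $J$ and $J'$. By Lemma 5 and part 3 of Lemma 2, the final error is at least $G_0/5$ for small $\delta$.

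We have $\|\mathbf h^0\|^2=2\ell N$, and the $2\ell$ stems in $J\cup J'$ have coefficients $|z^0_v|=\sqrt2N$. Together with $\Gamma\succeq I/(4N)$, this gives

$$\frac1{4N}\le\frac{\|\mathbf h^0\|^2}{\|\mathbf z^0\|^2}\le\frac1{2N}.$$

Part 1 of Lemma 2 now yields $LD_0/(5N)\le G_0\le LD_0$ for small $\delta$. The final error is at least $LD_0/(25N)\ge nLD_0/(625T)$. □

By Lemma 1, $T$ random updates on this problem give expected error at most $2nLD_0/T$, and $T$ batch iterations give error at most $nLD_0/T$. Both are within a constant factor of the lower bound.

## 5. Structured Prediction Problems from Projection Systems

We now build the problems of Lemma 2. A label is a sequence of $m$ positions, and the features are sums over positions. The problems therefore fit the parts-based framework of Globerson et al. (2007), and their marginals are easy to compute.

First pad every class to size $m$ with unit vectors along new coordinates. This preserves $\Gamma\succeq\gamma I$, since $\gamma\le1$, and it does not affect any $\mathbf h^t$. The positions of example $i$ are the elements of $R_i$, and its correct label is all zeros. Set

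$$C=1,\qquad M=\kappa\Gamma,\qquad K=M-\sigma I .$$

In both the log-linear and the max-margin case, $K$ is positive definite. Choose vectors $\mathbf k_r$ with Gram matrix $K$, and define

$$\boldsymbol\phi(x_i,y)=\sum_{r\in R_i}s_r(y_r)\,\mathbf k_r,$$

where $y_r$ is the symbol of $y$ at position $r$. The scores $s_r$ are chosen as follows.

- **Log-linear.** Let $\mathbf c=-\delta K^{-1}M\mathbf z^0$. Put $s_r(j)=\sqrt2\cos(\vartheta_r+2\pi j/3)$ for $j=0,1,2$, with $\vartheta_r$ chosen so that $s_r(0)=c_r$. This is possible for small $\delta$.
- **Max-margin.** Put $s_r(0)=1$ and $s_r(1)=-1$. An error at position $r$ costs $\lambda_r$, where $\boldsymbol\lambda=2K(\mathbf 1+\delta\mathbf z^0)$. Since $K$ has nonnegative entries and a positive diagonal, these costs are positive for small $\delta$.

In both cases $|s_r|\le\sqrt2$, and $s_r$ has mean 0 and variance 1 under the uniform distribution.

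The members of $\mathcal E_i$ are the product distributions $q_y\propto\exp\sum_{r\in R_i}\theta_rs_r(y_r)$. Their feature covariance is $\sum_{r\in R_i}{\rm Var}(s_r)\mathbf k_r\mathbf k_r^T$, and the vectors in this sum are orthogonal with squared norm $\kappa-\sigma$. In the log-linear case the values of $s_r$ lie in an interval of length $\sqrt6$, so ${\rm Var}(s_r)\le3/2$ and the curvature is at most $3/\gamma$. In the max-margin case ${\rm Var}(s_r)\le1$, and the curvature is at most $L$.

Let $\mu_r$ be the mean of $s_r$ under parameter $\theta_r$. Let $f_r(\mu_r)\ge0$ be the KL divergence of that marginal from the uniform distribution, so that $f_r'(\mu_r)=\theta_r$. We have $\mathbf w(\boldsymbol\alpha)=\sum_r(s_r(0)-\mu_r)\mathbf k_r$, and in the max-margin case the expected loss is $\sum_r\lambda_r(1-\mu_r)/2$. Substituting shows that, up to an additive constant, $Q$ equals

$$F(\boldsymbol\mu)=\frac12(\boldsymbol\mu+\delta\mathbf z^0)^TM(\boldsymbol\mu+\delta\mathbf z^0)+\sigma\sum_r\Big(f_r(\mu_r)-\frac{\mu_r^2}2\Big).\tag{3}$$

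The same substitution shows that $\partial Q/\partial\alpha_{i,y}$ equals $\sum_{r\in R_i}s_r(y_r)\,\partial F/\partial\mu_r$ plus a term independent of $y$. A run therefore starts at $\boldsymbol\theta=\boldsymbol\mu=0$, and its updates are

$$\theta_r^{t+1}=\theta_r^t-\eta_t\frac{\partial F(\boldsymbol\mu^t)}{\partial\mu_r}\qquad(r\in R_{i_t}).\tag{4}$$

The optimum $\boldsymbol\alpha^*$ belongs to the same family. For D-LL this follows from the optimality condition $\alpha^*_{i,y}\propto\exp(-\mathbf w(\boldsymbol\alpha^*)\cdot\boldsymbol\psi_{i,y})$. For D-MM, the minimizers are the points with means $\boldsymbol\mu=-\delta\mathbf z^0$, and among these the product distribution is closest to uniform.

The initial error $G_0$ is of order $\delta^2$, so the optimum is close to the uniform distribution. The absolute scale can be raised at the cost of longer labels. Repeating every position $k$ times, in $k$ orthogonal copies of the feature space, multiplies $G_t$ and $D_0$ by $k$. It changes neither the curvature nor the set of monotone runs.

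## 6. Related Work

The closest lower bounds concern one update rule at a time. Arjevani et al. (2016) and Hannah et al. (2018) show that the analysis of stochastic dual coordinate ascent, with random sampling and exact steps, is tight. Sun and Ye (2021) give a quadratic on which cyclic coordinate minimization, in every order, is slower than random sampling by a factor of order $n^2$; see also Lee and Wright (2019). Oswald (1994) studies the worst case of over-relaxation with a fixed order and parameter. Our bounds let the learning rate change at every update, and Theorem 1 leaves the order free as well.

Lower bounds for broad classes of dual methods have a square-root dependence on the curvature (Arjevani & Shamir, 2016), and accelerated methods achieve such a dependence (Zhang et al., 2010; Shalev-Shwartz & Zhang, 2016). Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) rule out acceleration for general relatively smooth functions. Those classes are much larger than D-LL and D-MM.

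Our constructions borrow several ideas. Pairwise averaging on a graph is a known instance of dual coordinate ascent (Gower & Richtárik, 2015). Narayanan (2008) showed that a sparse cut slows down averaging by convex combinations, and that non-convex updates can overcome it. Lemmas 4 and 5 build on this observation. Chen et al. (1999) use a similar bottleneck argument to limit the speed-up of lifted Markov chains. A chain with a geometrically decaying solution is the standard source of a $\log(1/\varepsilon)$ factor (Nesterov, 2004). To our knowledge, the new ingredients are the coupling through tree averages, which delays each link of the chain by the full condition number, and the reduction from monotone EG runs to averaging.

## 7. Conclusion

With three or more examples, no monotone line search and no choice of order improves the worst-case rates of randomized online EG by more than a constant factor, in the parameter ranges of Theorems 1 and 3. A fixed cyclic order can lose the advantage over batch training altogether, up to a logarithmic factor. A line search remains useful for finding a safe rate and for exploiting easier problems.

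The bounds are tight in terms of $L$, not of $|A|_\infty$. The problem of Theorem 1 has $|A|_\infty\le4Lm=O(L^2\log(1/\varepsilon))$, and we do not know whether monotone runs can always achieve a dependence of order $\sqrt{|A|_\infty}$. The bounds also assume that each update follows the EG direction with a single learning rate. Finally, the fast run in Theorem 1(c) is tailored to its problem. It would be interesting to find a general rule for taking such uphill steps.

## A. Proof of Lemma 1

Let $q\in\mathcal E_i$. The Hessian of $\mathbf v\mapsto\log\mathbb E_qe^{\mathbf v\cdot\boldsymbol\psi}$ is a covariance under a member of $\mathcal E_i$, so it is at most $CL\cdot I$. For any distribution $q'$, the variational formula for the KL divergence gives

$$D[q'\|q]\ge\sup_{\mathbf v}\Big(\mathbf v\cdot(\mathbb E_{q'}\boldsymbol\psi-\mathbb E_q\boldsymbol\psi)-\frac{CL}2\|\mathbf v\|^2\Big)=\frac{\|\mathbb E_{q'}\boldsymbol\psi-\mathbb E_q\boldsymbol\psi\|^2}{2CL}.$$

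Let $\nabla_i$ be the gradient of $Q$ in block $i$, and let $\boldsymbol\alpha_i'$ be the EG update of $\boldsymbol\alpha_i$ with $\eta=1/(\sigma+L)$. By the last display, this update changes $Q$ by at most

$$\nabla_i\cdot(\boldsymbol\alpha_i'-\boldsymbol\alpha_i)+\frac{D[\boldsymbol\alpha_i'\|\boldsymbol\alpha_i]}\eta=\nabla_i\cdot(q'-\boldsymbol\alpha_i)+\frac{D[q'\|\boldsymbol\alpha_i]-D[q'\|\boldsymbol\alpha_i']}\eta .$$

The equality holds for every distribution $q'$, by the form of the update. Taking $q'=\boldsymbol\alpha_i$ shows that the run is monotone.

Now take $q'=\boldsymbol\alpha_i^*$, average over $i$, and put $\Phi_t=G_t+D_t/\eta$. We obtain

$$\mathbb E[\Phi_{t+1}\mid\boldsymbol\alpha^t]\le\Phi_t+\frac1n\nabla Q(\boldsymbol\alpha^t)\cdot(\boldsymbol\alpha^*-\boldsymbol\alpha^t)\le\Phi_t-\frac{G_t+\sigma D_t}n .$$

For $\sigma=1$ the right side is at most $(1-\eta/n)\Phi_t$. For $\sigma=0$, summing over time and using monotonicity gives $(1+t/n)\,\mathbb E\,G_t\le\Phi_0$.

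For the batch algorithm, the inequality $\|\sum_i\mathbf v_i\|^2\le n\sum_i\|\mathbf v_i\|^2$ replaces $L$ by $nL$. The same argument then gives monotonicity and $\Phi_{t+1}\le\Phi_t-G_t-\sigma D_t$. For $\sigma=1$ this is at most $(1-\eta)\Phi_t$. For $\sigma=0$ it sums to $\sum_{t=1}^TG_t\le D_0/\eta$. □

## B. Proof of Lemma 2

We use the problems of Sec. 5, whose curvature was bounded there. The scores are bounded and have mean 0 and variance 1. So near zero, uniformly in $\delta$,

$$\theta_r=\mu_r+O(\mu_r^2),\qquad f_r(\mu_r)=\mu_r^2/2+O(|\mu_r|^3).$$

Consequently, if $\delta\to0$ and $\boldsymbol\mu/\delta+\mathbf z^0\to\mathbf z$, then Eq. 3 gives

$$\boldsymbol\theta/\delta\to\mathbf z-\mathbf z^0,\qquad F(\boldsymbol\mu)/\delta^2\to\tfrac12\mathbf z^TM\mathbf z,\qquad\nabla F(\boldsymbol\mu)/\delta\to M\mathbf z.\tag{5}$$

Conversely, the first limit in Eq. 5 implies $\boldsymbol\mu/\delta+\mathbf z^0\to\mathbf z$. Writing $\mathbf h=\sum_rz_r\mathbf u_r$, we have $\mathbf z^TM\mathbf z=\kappa\|\mathbf h\|^2$ and $(M\mathbf z)_r=\kappa\,\mathbf u_r\cdot\mathbf h$.

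Since $f_r\ge0$, we have $F(\boldsymbol\mu)-F(0)\ge\frac12\boldsymbol\mu^TK\boldsymbol\mu+\delta\boldsymbol\mu^TM\mathbf z^0$. As $K$ is positive definite,

$$F(\boldsymbol\mu)\le F(0)\quad\Longrightarrow\quad\|\boldsymbol\mu\|=O(\delta).\tag{6}$$

**Part 1.** By Eq. 6 the minimizer $\boldsymbol\mu^*$ is $O(\delta)$. Also $F(\boldsymbol\mu^*)\le F(-\delta\mathbf z^0)=O(\delta^3)$. By Eq. 5, every limit point $\mathbf z$ of $\boldsymbol\mu^*/\delta+\mathbf z^0$ has $\mathbf z^TM\mathbf z\le0$, and so is zero. Hence $F(\boldsymbol\mu^*)/\delta^2\to0$, and

$$\frac{G_0}{\delta^2}\to\frac\kappa2\|\mathbf h^0\|^2,\qquad\frac{D_0}{\delta^2}=\frac1{\delta^2}\sum_rf_r(\mu_r^*)\to\frac12\|\mathbf z^0\|^2 .$$

**Part 2.** By induction on $t$, Eqs. 4 and 5 show that $\boldsymbol\mu^t/\delta+\mathbf z^0$ tends to a limit $\mathbf z^t$. These limits satisfy $z^{t+1}_r=z^t_r-\omega_t\,\mathbf u_r\cdot\mathbf h^t$ for $r\in R_{i_t}$, with the other coordinates unchanged. This is the step $(i_t,\omega_t)$. By Eq. 5, $G_t/\delta^2\to\frac\kappa2\|\mathbf h^t\|^2$.

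**Part 3.** Suppose the claim fails for a sequence of values $\delta\to0$, and choose a violating monotone run for each. After passing to a subsequence, all these runs have the same length and the same indices. By Eq. 6 we may also assume that $\boldsymbol\mu^t/\delta+\mathbf z^0$ converges to some $\mathbf z^t$ for every $t$.

Fix $t$. Let $\mathbf d=\mathbf z^{t+1}-\mathbf z^t$, which is supported on $R_{i_t}$, and let $\mathbf g$ be the restriction of $M\mathbf z^t$ to $R_{i_t}$. The diagonal blocks of $M$ equal $\kappa I$. Hence monotonicity and Eq. 5 give

$$\mathbf g\cdot\mathbf d+\frac\kappa2\|\mathbf d\|^2\le0.\tag{7}$$

If $\mathbf g=0$, then $\mathbf d=0$, which is a short step with $\omega=0$. If $\mathbf g\ne0$, then Eqs. 4 and 5 show that $\eta_t$ converges to some $\eta\ge0$ with $\mathbf d=-\eta\mathbf g$. Eq. 7 then gives $\kappa\eta\le2$, so this is a short step with $\omega=\kappa\eta$.

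The limits thus form a sequence of short steps with the same indices as the runs, and $G_t/G_0\to\|\mathbf h^t\|^2/\|\mathbf h^0\|^2$. This contradicts the choice of the runs. □

## C. Proof of Lemma 4

**Spreading mass over a tree.** Suppose that on each tree $\mathbf h$ is a constant plus an excess at the root. We show that $2(p-1)$ short steps spread each excess evenly over its tree. Steps in the four non-stem classes are linear, fix constants, and act on each tree separately. It therefore suffices to treat one tree with value $N$ at the root and 0 elsewhere.

Let $N_j=2^{p-j}-1$, so that $N_j=2N_{j+1}+1$. Suppose the vertices of depth less than $j$ hold 1, those of depth $j$ hold $N_j$, and the deeper ones hold 0. This is true initially with $j=0$. Take two steps:

1. Use the class containing the left edges into depth $j+1$, with $\omega/2=N_{j+1}/N_j$.
2. Use the class containing the right edges into depth $j+1$, with $\omega/2=N_{j+1}/(N_{j+1}+1)$.

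All other edges in these two classes have equal values at their ends, and do nothing. Each step passes $N_{j+1}$ from every vertex of depth $j$ to one of its children. The hypothesis therefore holds for $j+1$. When $j=p-1$, every vertex holds 1.

**Reducing the norm.** Let $\mathbf h$ be constant on each tree, with values $\bar{\mathbf h}\in\mathbb R^H$, so that $\|\mathbf h\|^2=N\|\bar{\mathbf h}\|^2$. In $\mathbb R^H$ put $\mathbf d_1=\mathbf e_1$ and $\mathbf d_k=\mathbf e_k-\frac12\mathbf e_{k-1}$ for $k\ge2$.

Take a step on the odd stems with $\omega=N$. On each tree the result is a constant plus an excess at the root, which we then spread. By the identity in Eq. 2, which holds for any $\omega$, the new values are

$$\bar{\mathbf h}'=\bar{\mathbf h}-\sum_{k\text{ odd}}\rho_k(\mathbf d_k\cdot\bar{\mathbf h})\,\mathbf d_k,\qquad\rho_k=\|\mathbf a_{o_k}\|^{-2}\in[\tfrac45,1].$$

Do the same with the even stems to obtain $\bar{\mathbf h}''$. This takes $4p-2$ steps in all. Define $X,Y\ge0$ by

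$$X^2=\sum_{k\text{ odd}}(\mathbf d_k\cdot\bar{\mathbf h})^2,\qquad Y^2=\sum_{k\text{ even}}(\mathbf d_k\cdot\bar{\mathbf h}')^2 .$$

The $\mathbf d_k$ of one parity are orthogonal, and $\rho_k(2-\rho_k\|\mathbf d_k\|^2)\ge\frac45\cdot\frac34=\frac35$. Hence

$$\|\bar{\mathbf h}\|^2-\|\bar{\mathbf h}''\|^2\ge\tfrac35(X^2+Y^2).$$

Since $\mathbf d_k\cdot\mathbf d_{k+1}=-\frac12$ and non-adjacent $\mathbf d_k$ are orthogonal, we have $\sum_{k\text{ even}}\big(\mathbf d_k\cdot(\bar{\mathbf h}-\bar{\mathbf h}')\big)^2\le X^2$. The triangle inequality then gives both of the first two bounds in

$$\tfrac14\|\bar{\mathbf h}\|^2\le\sum_k(\mathbf d_k\cdot\bar{\mathbf h})^2\le X^2+(X+Y)^2\le3(X^2+Y^2).$$

Combining the last two displays yields $\|\bar{\mathbf h}''\|^2\le\frac{19}{20}\|\bar{\mathbf h}\|^2$. □
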